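# Total Recall and Anomalous Dynamical Information in the Near-Critical Copy Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the copy model of Leighton and Lynn, each binary state reproduces, with fidelity $\alpha$, a past state chosen at a random lag. We study the limit $\alpha\to1$ for nonincreasing lag distributions that are exactly proportional to $k^{-s}$ at large lags. On the scale of the memory time there are three phases. For $s\ge2$ the limit is a Markov process, and for $1<s\le3/2$ states at distinct times become independent. For $3/2<s<2$ the limit is a continuous-time binary process with *total recall*: any stretch of the trajectory, however short, determines the entire past, although the future remains random. In this phase we also determine the tail of the dynamical information $I_k$ up to constant factors, at orders below a constant times $1/(1-\alpha)$. It corresponds to a decay exponent $1/(s-1)$, with a logarithmic factor. For $s>2$, sending $\alpha\to1$ at fixed order gives the exponent $s-1$. Both differ from the exponent $2s$ of the squared lag distribution.

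## I. Introduction

Two questions can be asked about any system with memory. How does its past help to predict its future, and how much of that past can be read from its current behavior? Autocorrelations are symmetric in time, so they cannot tell these questions apart.

Leighton and Lynn [1] introduced a minimal setting for such questions, in which each state copies the state $k$ steps earlier with probability $\rho(k)$ and fidelity $\alpha$. They measured history dependence by the dynamical information $I_k$ [1,2] and proposed that $I_k\propto\rho(k)^2$ at large $k$. For $\rho(k)\propto k^{-s}$ they observed a change in the autocorrelations at $s=2$, with a peak of non-Markovian information nearby. They singled out this transition for further study.

The closest rigorous work is that of Hammond and Sheffield [3], who treated perfect copying, $\alpha=1$. For $s<3/2$ they obtained fractional Brownian motion from the partial sums. For $s>3/2$ they showed that every stationary trajectory is constant, and they noted a further change in the genealogy at $s=2$. The same thresholds occur in seed-bank genealogies [4]. Near-critical limits in the range $3/2<s<2$ are known for Hawkes processes [5], and continuum voter-type models have been built from coalescing lineages [6]. These works do not address what a trajectory reveals about its past.

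Here we let $\alpha\to1$ and measure time in units of the diverging memory time $\xi$. For nonincreasing $\rho$ with an exact power-law tail, we prove the following picture. Recall is the best achievable correlation between a state at depth $T\xi$ and a guess based on a later window of length $W\xi$, for fixed $T,W>0$.

| | $1<s\le3/2$ | $3/2<s<2$ | $s=2$ | $s>2$ |
|---|---|---|---|---|
| Limit at finitely many times | independent signs | continuum copy process | Markov | Markov |
| Limiting recall | $0$ | $1$ | below $1$ | $e^{-T}$ |
| Exponent of $I_k$, taking $\alpha\to1$ first | not treated | $1/(s-1)$ | not treated | $s-1$ |

Perfect recall is familiar when a real-valued state stores the past in its digits, as in $z_t=z_{t-1}/2\pm1$ [7]. Here the state is a single bit, and recall arises collectively, in a sharply bounded range of exponents.

## II. Copy Model Near Perfect Fidelity

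Throughout, $\rho$ is a nonincreasing probability distribution on $k\ge1$ such that $\rho(k)=ck^{-s}$ for all large $k$, with $c>0$ and $s>1$. The zeta distribution of Ref. [1] is an example. We write
$$d=s-1,\qquad \epsilon=2(1-\alpha),\qquad \theta=1-\epsilon,$$
and assume $0<\epsilon\le1/2$. The states $x_t=\pm1$ obey
$$p(x_t|x_{t-1},\dots)=\frac12+\frac\theta2\,x_t\sum_{k\ge1}\rho(k)x_{t-k}.\tag{1}$$

We use the genealogy of Ref. [3], with errors added. Independently for each $t\in\mathbb Z$, draw a lag $K_t\sim\rho$, draw a fair sign, and *mark* $t$ with probability $\epsilon$. The *parent* of $t$ is $t-K_t$. The *line* of $t$ consists of $t$, its parent, its parent's parent, and so on. The *root* of $t$ is the first marked site on this line, and $x_t$ is the sign drawn there.

Every line meets a mark, so this is the unique stationary solution of Eq. (1). The autocorrelation $C(n)=\langle x_0x_n\rangle$ is the probability that $0$ and $n$ share a root.

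The memory time $\xi>1$ is defined by
$$\sum_{k\ge1}\rho(k)\left(1-e^{-k/\xi}\right)=\epsilon .$$
Angle brackets denote averages, and $\mathcal F_t$ is the history $(x_j)_{j\le t}$. The positive constants $a,A$ may change between occurrences. They depend only on $\rho$ and on any rescaled times held fixed. The symbol $\asymp$ means equality up to such constants. Unlabeled limits are taken as $\epsilon\to0$.

## III. Correlations, Prediction, and Entropy

This section collects the estimates used in all three phases.

### A. Generating functions

In the closed unit disc, $\tilde\rho(z)=\sum_k\rho(k)z^k$ equals $1$ only at $z=1$. As $\mu\to0$ with $\operatorname{Re}\mu\ge0$, the standard expansion of the polylogarithm gives
$$1-\tilde\rho(e^{-\mu})\sim\begin{cases}b\mu^d,&d<1,\\ c\mu\ln(1/|\mu|),&d=1,\\ \langle K\rangle\mu,&d>1,\end{cases}\tag{2}$$
where $b=c\,\Gamma(1-d)/d$. Set $D=\min(d,1)$. Then $\xi\asymp\epsilon^{-1/D}$ for $d\neq1$, and in every case
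$$\epsilon^{-1}\left[1-\theta\tilde\rho(e^{-\mu/\xi})\right]\to1+\mu^D.\tag{3}$$

Define $u_j$ by $\sum_ju_jz^j=1/[1-\theta\tilde\rho(z)]$. The distance from a site to its root equals $j$ with probability $\epsilon u_j$. By Eq. (3), this distance divided by $\xi$ converges to the Mittag-Leffler law with Laplace transform $1/(1+\mu^D)$ [8]. Its distribution function $U$ has a continuous positive density on $(0,\infty)$, and $U(t)\asymp t^D$ for small $t$. When $D=1$, we have $U(t)=1-e^{-t}$.

A line leaves an interval of $L$ sites at each step with probability at least $\Pr(K\ge L)$. Its mean number of visits to the interval is therefore at most $AL^d$. In particular, $\sum_{j<L}u_j\le AL^d$.

### B. Autocorrelations

The innovations $\eta_t=x_t-\langle x_t|\mathcal F_{t-1}\rangle$ are martingale differences. Writing $\sigma^2$ for their variance, Eq. (1) gives
$$x_t=\sum_{j\ge0}u_j\eta_{t-j},\qquad \sigma^2\sum_{j\ge0}u_j^2=1.\tag{4}$$

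**Lemma 1.**

*(a) Let $s>3/2$. Put $\kappa=2d-1$ if $d<1$, $\kappa=1/2$ if $d=1$, and $\kappa=1$ if $d>1$. For all $n\ge1$ and $\epsilon\le1/2$,*
$$1-C(n)\le A(n/\xi)^\kappa.\tag{5}$$
*If $3/2<s<2$, then also $1-C(n)\ge a\min(1,n/\xi)^\kappa$.*

*(b) Let $1<s\le3/2$ and $J=\lceil\xi/\ln^4\xi\rceil$. Then $\sigma^2\sum_{j\ge J}u_j^2\to0$.*

The proof is in Appendix A. Note that $1-C(n)=2\Pr(x_0\ne x_n)$.

### C. Prediction

Following the line of $n\ge1$ until it first reaches a site $-j\le0$ gives
$$\langle x_n|\mathcal F_0\rangle=\sum_{j\ge0}q_n^\epsilon(j)\,x_{-j},\qquad q_n^\epsilon(j)=\theta\sum_{i<n}u_i\,\rho(n+j-i).\tag{6}$$
The total mass of $q_n^\epsilon$ is $1-\epsilon\sum_{i<n}u_i$, which tends to $1-U(g)$ when $n/\xi\to g>0$. For $y>0$, the ratio $\Pr(K>y\xi)/\epsilon$ tends to $y^{-d}/\Gamma(1-d)$ if $d<1$, and to zero otherwise.

Summing $q_n^\epsilon(j)$ over $j>v\xi$ now shows that the kernels converge weakly, as measures in $v=j/\xi$, to a measure $q_g$ of mass $1-U(g)$. For $s\ge2$ it is an atom of mass $e^{-g}$ at zero. For $s<2$ it has density
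$$q_g(v)=\int_0^g\nu(g+v-y)\,dU(y),\qquad \nu(v)=\frac{d\,v^{-s}}{\Gamma(1-d)}.\tag{7}$$
In this case there is no atom at zero. Indeed, $\int_0^\infty q_g(v)dv$ and $1-U(g)$ are continuous in $g>0$ and have the same Laplace transform, $\mu^{d-1}/(1+\mu^d)$.

### D. Entropy

As in Refs. [1,2], let $h_k=H[x_{k+1}|x_1,\dots,x_k]$ and $h_\infty=\lim_kh_k$. The dynamical information of order $k$ is
$$I_k=h_{k-1}-h_k=I[x_0;x_k|x_1,\dots,x_{k-1}].$$
The observed history is correlated with the unobserved past, so we do not use the finite-history formula of Ref. [1], which neglects this correlation.

For $t\ge1$, separate the observed and unobserved contributions:
$$\Pr(x_{t+1}\ne x_1|\mathcal F_t)=\theta\sum_{j=1}^t\rho(t+1-j)\mathbf 1\{x_j\ne x_1\}+\lambda_t,\tag{8}$$
$$\lambda_t=\frac\epsilon2+\theta\sum_{i\ge0}\rho(t+1+i)\mathbf 1\{x_{-i}\ne x_1\}.$$
The sequence $\lambda_t$ is determined by $\mathcal F_1$ and is nonincreasing in $t$.

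**Lemma 2.** *For every $k\ge1$ there is a conditional distribution $Q(x_{k+1},\dots,x_{2k}|x_1,\dots,x_k)$ such that, for every history and outcome,*
$$\ln\frac{p(x_{k+1},\dots,x_{2k}|\mathcal F_k)}{Q(x_{k+1},\dots,x_{2k}|x_1,\dots,x_k)}\le A\ln^2(2+k\lambda_k).$$

The proof is in Appendix B. For any conditional distribution $Q$ of this form, Gibbs' inequality gives
$$k(h_{2k}-h_\infty)\le\sum_{j=k}^{2k-1}(h_j-h_\infty)\le\langle\ln(p/Q)\rangle.\tag{9}$$
Since $\lambda_k\le1$, summing over dyadic ranges yields a bound uniform in $\epsilon$:
$$I[\mathcal F_0;x_1,\dots,x_n]=\sum_{j<n}(h_j-h_\infty)\le A\ln^3(2+n).\tag{10}$$

## IV. Scaling Limits

**Theorem 1.** *As $\epsilon\to0$, the finite-dimensional distributions of $t\mapsto x_{\lfloor t\xi\rfloor}$ converge.*

*(a) If $1<s\le3/2$, the limiting values at distinct times are independent fair signs.*

*(b) If $s>3/2$, the limit is the unique (in law) stationary process $X_t=\pm1$ that is continuous in probability and satisfies*
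$$\langle X_{t+g}\,|\,(X_u)_{u\le t}\rangle=\int X_{t-v}\,q_g(dv)\qquad\text{for all }g>0.\tag{11}$$
*It depends on $\rho$ only through $s$. For $s\ge2$ it is the Markov process that changes sign at rate $1/2$.*

For $3/2<s<2$ we call $X$ the *continuum copy process*. We work with a jointly measurable version, which exists by continuity in probability.

*Proof.* (a) By Eq. (4), the variance of $\langle x_n|\mathcal F_0\rangle$ is $\sigma^2\sum_{j\ge n}u_j^2$. Lemma 1(b) shows that it vanishes when $n/\xi\to g>0$. Conditioning the latest factor on the earlier ones, every product of states at distinct rescaled times has vanishing mean.

(b) We first prove uniqueness. Take two processes with the stated properties. Both have mean zero, since Eq. (11) multiplies the mean by $1-U(g)<1$. Suppose their $(m-2)$-point functions agree, and let $G$ be the difference of their $m$-point functions.

Order the arguments as $t_1\ge t_2\ge\dots\ge t_m$, and put $g=t_1-t_2$. Since $X_{t_2}^2=1$, continuity in probability shows that $G\to0$ uniformly as $g\to0$. If $\|G\|_\infty>0$, there is thus a $g_0>0$ such that $|G|\le\|G\|_\infty/2$ for $g\le g_0$. For $g>g_0$, Eq. (11) gives
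$$|G(t_1,\dots,t_m)|=\left|\int G(t_2-v,t_2,\dots,t_m)\,q_g(dv)\right|\le[1-U(g_0)]\,\|G\|_\infty .$$
This is a contradiction. By induction, all moments agree.

Next, by Eq. (5), moving one time by $\delta$ changes $\langle\prod_ix_{\lfloor t_i\xi\rfloor}\rangle$ by at most $A(\delta+1/\xi)^\kappa$. Every sequence $\epsilon\to0$ therefore has a subsequence along which all these functions converge locally uniformly. The limit defines a stationary process with
$$\Pr(X_t\ne X_{t'})\le A|t-t'|^\kappa.\tag{12}$$
Multiply Eq. (6) by any product of earlier states, average, and use the weak convergence of the kernels. This gives Eq. (11), so all subsequential limits coincide.

For $s\ge2$, the right side of Eq. (11) is $e^{-g}X_t$, which identifies the Markov process. ∎

## V. Recall of the Past

Our main result is that the continuum copy process loses nothing.

**Theorem 2 (total recall).** *Let $3/2<s<2$ and $W>0$. Every $X_t$ with $t\le0$ is almost surely equal to a measurable function of $(X_u)_{0<u<W}$. In the forward direction,*
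$$\left|\langle X_T\,|\,(X_u)_{u\le0}\rangle\right|\le1-U(T)<1\qquad(T>0),$$
*and the remote past $\bigcap_T\sigma(X_u:u\le-T)$ is trivial.*

For the discrete model, define
$$R(T,W)=\max_\Psi\left\langle x_{-\lfloor T\xi\rfloor}\,\Psi(x_1,\dots,x_{\lfloor W\xi\rfloor})\right\rangle,$$
where $\Psi$ takes values $\pm1$. The best guess of the old state is wrong with probability $(1-R)/2$.

**Theorem 3.** *Fix $T,W>0$ and let $\epsilon\to0$. Then $R(T,W)\to1$ if and only if $3/2<s<2$. Moreover, $R\to e^{-T}$ for $s>2$, $\limsup R<1$ for $s=2$, and $R\to0$ for $1<s\le3/2$.*

### A. Intermediate exponents, $3/2<s<2$

The unseen past acts on the window through the field
$$M(t)=\int_0^\infty\nu(t+v)X_{-v}\,dv,\qquad t>0.$$
An unweighted sum of prediction errors measures this field with noise as large as the signal. We show that the noise is concentrated on a vanishing fraction of times, which the observer can recognize and discard. Here $\kappa=2d-1$, so $0<\kappa<d<1$.

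#### 1. The noise is intermittent

For a small time step $\delta$, put
$$Y_t=\int_0^\infty q_\delta(v)X_{t-v}\,dv,\qquad B_t=\int_0^\infty q_\delta(v)\mathbf 1\{X_{t-v}\ne X_t\}\,dv.$$
Then $X_tY_t=1-U(\delta)-2B_t$. Given the history up to $t$, the variance of $X_{t+\delta}$ is
$$1-Y_t^2\le2U(\delta)+4B_t.\tag{13}$$
We claim that
$$B_0/\delta^\kappa\to0\quad\text{in probability as }\delta\to0.\tag{14}$$

Split the integral at $v=\Lambda\delta$, where $\Lambda=\ln(1/\delta)$. Equation (7) gives
$$\nu(v+\delta)\le q_\delta(v)/U(\delta)\le\nu(v).\tag{15}$$
By Eq. (12), the far part has mean at most
$$A\delta^d\int_{\Lambda\delta}^\infty v^{\kappa-s}dv\le A\Lambda^{d-1}\delta^\kappa=o(\delta^\kappa).$$

Call the near part $f$. Draw $n$ points $v_i$, independently of each other and of $X$, from the normalized restriction of $q_\delta$ to $(0,\Lambda\delta)$. Given $X$, each satisfies $X_{-v_i}\ne X_0$ with probability at least $f$.

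Such a disagreement forces a disagreement between two neighbors in the sorted list $0,v_1,\dots,v_n$. By Eq. (12) and concavity, this has probability at most $An^{1-\kappa}(\Lambda\delta)^\kappa$. Hence
$$(1-e^{-1})\Pr(f\ge1/n)\le An^{1-\kappa}(\Lambda\delta)^\kappa .$$
Taking $n=\lceil\Lambda\delta^{-\kappa}\rceil$ gives $\Pr(f\ge\delta^\kappa/\Lambda)\le A\Lambda\delta^{\kappa^2}\to0$, which proves Eq. (14).

We may therefore choose $\chi_\delta\to0$ such that $\Pr(B_0>\chi_\delta\delta^\kappa)\to0$.

#### 2. The window determines the field

Let $\mathcal W$ be the completed $\sigma$-field of $(X_u)_{0<u<W}$. Fix $0<t_1<t_2<W$, and take $\delta<W-t_2$. Let $\hat Y_t$ and $\hat B_t$ be the integrals defining $Y_t$ and $B_t$, restricted to $v<t$. The statistic
$$Z_\delta=\frac{\delta}{U(\delta)}\sum_{t\in\delta\mathbb Z\cap[t_1,t_2]}G_t\,(X_{t+\delta}-\hat Y_t),\qquad G_t=\mathbf 1\{\hat B_t\le\chi_\delta\delta^\kappa\},$$
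is $\mathcal W$-measurable. We split $X_{t+\delta}-\hat Y_t$ into the noise $X_{t+\delta}-Y_t$ and the signal $Y_t-\hat Y_t$.

The terms $G_t(X_{t+\delta}-Y_t)$ are martingale differences. Equation (15) gives $B_t-\hat B_t\le A\delta^d$. Thus, by Eq. (13), each term has variance at most $4\chi_\delta\delta^\kappa+A\delta^d=o(\delta^\kappa)$. There are $O(1/\delta)$ terms, so their contribution to $Z_\delta$ has variance
$$O(\delta^{2-2d})\cdot O(\delta^{-1})\cdot o(\delta^{2d-1})=o(1).$$

For the signal, Eq. (15) gives $(Y_t-\hat Y_t)/U(\delta)=M(t)+O(\delta)$ uniformly on $[t_1,t_2]$. On this interval $M$ and its derivative have deterministic bounds. Also $\Pr(G_t=0)\to0$ uniformly, because $\hat B_t\le B_t$. Therefore
$$Z_\delta\to\int_{t_1}^{t_2}M(t)\,dt\quad\text{in probability as }\delta\to0.$$
Since $M$ is continuous, $M(t)$ is $\mathcal W$-measurable for every $t\in(0,W)$.

#### 3. The field determines the past

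The functions $v\mapsto(t+v)^{-s}$, for $0<t<W$, span a dense subspace of $L^1(0,\infty)$. To see this, suppose a bounded function $\phi$ annihilates them all, and let $\hat\phi$ be its Laplace transform. Since $|\hat\phi(\mu)|\le\|\phi\|_\infty/\mu$, Fubini's theorem gives
$$0=\int_0^\infty\frac{\phi(v)\,dv}{(t+v)^s}=\frac1{\Gamma(s)}\int_0^\infty e^{-\mu t}\mu^{s-1}\hat\phi(\mu)\,d\mu .$$
By analyticity this holds for all $t>0$. Uniqueness of Laplace transforms, applied twice, gives $\phi=0$.

It follows that $\int_0^\infty\psi(v)X_{-v}\,dv$ is $\mathcal W$-measurable for every $\psi\in L^1$. Letting $\psi$ concentrate at $T$ and using Eq. (12), we find that $X_{-T}$ is $\mathcal W$-measurable. This is the first assertion of Theorem 2.

The field $\mathcal W$ is generated by the values at rational times. Hence $X_{-T}$ can be guessed with arbitrarily small error from finitely many of them. By Theorem 1, the same rule has the same limiting error in the discrete model. Thus $R\to1$, and the number of samples needed for a given accuracy does not grow with $\xi$.

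#### 4. The future remains random

The forward bound in Theorem 2 follows from Eq. (11).

For the remote past, let $F$ be a product of $m$ discrete states at nonnegative times. Let $H$ be the event that all $m$ lines meet a mark later than time $-T\xi$. Then $F\mathbf 1_H$ is independent of the history up to that time, and $\limsup\Pr(H^c)\le m[1-U(T)]$.

In the limit, the covariance of $F$ with any function of $(X_u)_{u\le-T}$ bounded by one is therefore at most $2m[1-U(T)]$ in absolute value. This vanishes as $T\to\infty$. By stationarity, the remote past is independent of every finite set of values, so it is trivial. This completes the proof of Theorem 2. ∎

### B. Large exponents, $s\ge2$

Write $n=\lfloor T\xi\rfloor$ and $k=\lfloor W\xi\rfloor$. The window depends on the past only through the states at $\partial$, the set of nonpositive parents of $1,\dots,k$. This set is independent of $\mathcal F_0$, and $\Pr(-i\in\partial)\le A(i+1)^{-d}$.

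Generate a second window from the same lags, marks and signs, but with every past state replaced by $x_0$. Since $\langle x_{-n}|x_0\rangle=C(n)x_0$, no guess based on this window has correlation above $C(n)$ with $x_{-n}$. By Theorem 1, $C(n)\to e^{-T}$.

For $s>2$, Eq. (5) shows that the two windows differ with probability at most
$$A\sum_{i\ge1}i^{-d}\min(1,i/\xi)\to0.$$
Hence $\limsup R\le e^{-T}$, and the guess $\Psi=x_1$ attains this limit.

For $s=2$, condition on the event $H$ that $K_1,\dots,K_k\le\delta\xi$. Its probability has a positive limit for each $\delta>0$. Given $H$, the lags remain independent, with probabilities at most $2\rho$ for small $\epsilon$. The windows then differ with probability at most
$$A\sum_{1\le i\le\delta\xi}i^{-1}(i/\xi)^{1/2}\le A\sqrt\delta .$$
Thus $R\le1-\Pr(H)[1-C(n)-A\sqrt\delta]$. Choosing $\delta$ small gives $\limsup R<1$.

### C. Small exponents, $1<s\le3/2$

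Let $\Psi$ be an optimal guess, and put $\Psi_j=\Psi(x_{j+1},\dots,x_{j+k})$. By stationarity,
$$R=\frac1n\sum_{j=1}^n\langle\Psi_j\,x_{j-n}\rangle .$$
By Lemma 1(b), replacing $x_t$ with $x'_t=\sum_{i<J}u_i\eta_{t-i}$ changes this by $o(1)$.

For fixed signs $\psi_j$, the sum $S_\psi=\sum_j\psi_jx'_{j-n}$ is a function of $\mathcal F_0$. It involves at most $n+J$ innovations, each with coefficient at most $AJ^d$ in absolute value. Each innovation has conditional range $2$, so Hoeffding's lemma gives
$$\ln\langle e^{\mu S_\psi}\rangle\le\mu^2V/2,\qquad V=A(n+J)J^{2d}.$$

The signs $\Psi_j$ are functions of $x_1,\dots,x_{n+k}$. The variational formula for relative entropy, used as in Ref. [9], therefore gives
$$\mu\langle S_\Psi\rangle\le I[\mathcal F_0;x_1,\dots,x_{n+k}]+\mu^2V/2.$$
Optimizing over $\mu>0$, and using Eq. (10) and $2d\le1$, we obtain
$$R\le o(1)+A\sqrt{J\ln^3\xi/\xi}\to0.$$
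This completes the proof of Theorem 3. ∎

## VI. Dynamical Information

We now turn to the information carried by individual lags.

**Theorem 4.**

*(a) Let $3/2<s<2$ and $\beta=2-1/(s-1)$. There is a $c_0>0$ such that, whenever $2\le k\le c_0/\epsilon$,*
$$I_k\ge a\,\epsilon^\beta k^{-1/(s-1)}\ln\frac1{\epsilon k},\tag{16}$$
$$\sum_{j>k}I_j\asymp\epsilon^\beta k^{1-1/(s-1)}\ln\frac1{\epsilon k}.\tag{17}$$

*(b) Let $s>3/2$ with $s\ne2$, and put*
$$\gamma=\max\left(s-1,\ \frac1{s-1}\right).$$
*For each fixed $k\ge2$, every limit point of $I_k/I_2$ as $\epsilon\to0$ lies in $[ak^{-\gamma},Ak^{-\gamma}]$. The constants do not depend on $k$.*

### A. Run lengths

Let $P_k$ be the probability that $x_1,\dots,x_k$ are not all equal. Its differences are
$$p_k=P_{k+1}-P_k=\Pr(x_1=\dots=x_k\ne x_{k+1}),$$
$$w_k=p_k-p_{k+1}=\Pr(x_0\ne x_1=\dots=x_k\ne x_{k+1}).$$
Equation (8) gives
$$w_k=\Big\langle\mathbf 1\{x_0\ne x_1\}\,\lambda_k\prod_{t=1}^{k-1}(1-\lambda_t)\Big\rangle.\tag{18}$$
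Thus both $p_k$ and $w_k$ are nonincreasing. The anomalous exponent comes from the following estimate, proved in Appendix C.

**Lemma 3.** *If $3/2<s<2$ and $2\le k\le1/\epsilon$, then $P_k\asymp(\epsilon k)^\beta$.*

Monotonicity gives, for any integer $\Lambda\ge2$,
$$\frac{P_{\Lambda k}-P_k}{\Lambda k}\le p_k\le\frac{P_{k+1}}k,\qquad \frac{p_k-p_{\Lambda k}}{\Lambda k}\le w_k\le\frac{2p_{\lceil k/2\rceil}}k .$$
Since $0<\beta<1$, we can apply these in turn with large fixed values of $\Lambda$. For $3/2<s<2$ and small enough $c_0$, the result is
$$p_k\asymp\epsilon^\beta k^{\beta-1},\qquad w_k\asymp\epsilon^\beta k^{\beta-2}\qquad(1\le k\le c_0/\epsilon).\tag{19}$$
We decrease $c_0$ below as needed.

### B. Lower bounds

Consider the contribution of constant intervening histories to $I_{k+1}$. The events $x_0\ne x_1$ and $x_{k+1}\ne x_1$ define a $2\times2$ table with unnormalized entries
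$$w_k,\qquad p_k-w_k,\qquad p_k-w_k,\qquad 1-P_k-2p_k+w_k.$$
The independent table with the same margins has $w_k$ replaced by $w_k^0=p_k^2/(1-P_k)$.

By sign symmetry, the contribution equals $\sum[y\ln(y/y^0)-y+y^0]$, summed over corresponding entries $y,y^0$ of the two tables. Every term is nonnegative, so
$$I_{k+1}\ge w_k\left[\ln(w_k/w_k^0)-1\right].\tag{20}$$
For $3/2<s<2$, Eq. (19) gives $w_k/w_k^0\asymp(\epsilon k)^{-\beta}$. This proves Eq. (16). Summing over $k<j\le2k$ proves the lower bound in Eq. (17).

### C. Upper bound

Let $3/2<s<2$ and $P=P_{2k}\le1/2$, and take $Q$ from Lemma 2. When $x_1,\dots,x_k$ are all equal, modify $Q$ by giving weight $1-P$ to the constant continuation and weight $P$ to $Q$ itself. Apply Eq. (9) to the modified distribution.

If all $2k$ states agree, the log ratio is at most $-\ln(1-P)\le2P$. Otherwise it is at most $\ln(1/P)+A\ln^2(2+k\lambda_k)$. Therefore
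$$k(h_{2k}-h_\infty)\le P\ln(1/P)+AP+A\left\langle\ln^2(2+k\lambda_k)\,\mathbf 1\{k\lambda_k>1\}\right\rangle.$$

Let $1\le y\le k$ and $m=\lceil k/y\rceil$. If $k\lambda_k>y$, then $\prod_{t=1}^m(1-\lambda_t)\le e^{-1}$, because $\lambda_t$ is nonincreasing. Lemma 3 then gives
$$\Pr(k\lambda_k>y)\le2P_{m+1}\le APy^{-\beta}.$$
Since $k\lambda_k\le k$, the last average above is at most $AP$. Finally, $\sum_{j>k}I_j=h_k-h_\infty$ is nonincreasing in $k$, so the upper bound in Eq. (17) follows.

### D. Fixed order

We first show that $w_k\asymp p_1k^{-\gamma}$ once $\epsilon$ is small enough, depending on $k$. For $s<2$ this is Eq. (19).

For $s>2$, Eq. (5) and $\lambda_1\ge\epsilon/2$ give $p_1\asymp\epsilon$. Equation (18) gives $w_k\le p_1(\epsilon+Ak^{-d})$. For the reverse bound, $x_{-k},\dots,x_0$ agree with probability at least $1-kp_1\ge1/2$. Given this, $x_1\ne x_0$ with probability at least $\epsilon/2$. On that event,
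$$\lambda_k\ge ak^{-d},\qquad\prod_{t<k}(1-\lambda_t)\ge\theta^k\prod_{t\ge1}\Pr(K\le t)\ge a.$$
The infinite product is positive because $\langle K\rangle<\infty$. Hence $w_k\ge a\epsilon k^{-d}$.

Now fix $k$ and let $\epsilon\to0$. We have $p_1\to0$ and $w_k\le p_k\le p_1$, so $\ln(w_k/w_k^0)\sim\ln(1/p_1)$. In particular, $w_k>w_k^0$ eventually.

Write the contribution of the table as $\sum y\ln(y/y^0)$. Its two middle entries contribute nonpositive amounts, and its last entry contributes at most $2w_k$. Nonconstant histories add at most $P_k\le kp_1$. Together with Eq. (20), this gives
$$I_{k+1}\sim w_k\ln(1/p_1).$$
Thus $I_{k+1}/I_2\sim w_k/w_1\asymp k^{-\gamma}$, which completes the proof of Theorem 4. ∎

## VII. Discussion

For the power-law copy models considered here, the change at $s=2$ observed in Ref. [1] becomes a sharp transition as $\alpha\to1$. It separates a Markov limit from a limit that retains its whole history. A second transition at $s=3/2$ destroys the recall of individual states, so lengthening the dependencies does not always improve memory.

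Autocorrelations give no sign of total recall: they decay to zero while every old state remains recoverable. Conditional information also needs care. In the continuum copy process, the distant past adds nothing once any recent stretch is known, even though the predictor in Eq. (11) has a power-law tail. In the discrete model with $3/2<s<2$, the exponent $\gamma$ *decreases* as $\rho$ becomes shorter ranged. The two branches of $\gamma$ approach their lowest value, $1$, at $s=2$. This is consistent with the peak reported in Ref. [1], but we do not locate that peak at fixed fidelity.

Several questions remain. Theorem 4 does not address orders $k\gg1/\epsilon$, so it does not contradict an eventual $k^{-2s}$ law at fixed $\alpha$. It also leaves out $s=2$ and $s\le3/2$. Finally, our reconstruction passes through analytic continuation and gives no bound on the number of samples required. Finding that number would show how much of the stored history can be retrieved from real data.

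## End Matter

## Appendix A: Autocorrelation estimates

### A.1 Exponents $s>3/2$

By Eq. (4),
$$1-C(n)=\frac{\int[1-\cos(n\omega/\xi)]S(\omega)\,d\omega}{\int S(\omega)\,d\omega},\qquad S(\omega)=\frac{\epsilon^2}{|1-\theta\tilde\rho(e^{-i\omega/\xi})|^2},$$
with integrals over $|\omega|\le\pi\xi$. Since $\operatorname{Re}(1-\tilde\rho)\ge0$, we have $|1-\theta\tilde\rho|\asymp\epsilon+|1-\tilde\rho|$.

For $d\ne1$, Eq. (2) gives $S(\omega)\asymp(1+|\omega|)^{-1-\kappa}$. For $d=1$, it gives $S\asymp1$ on $|\omega|\le1$. On the remaining range it gives $|1-\tilde\rho|/\epsilon\ge a|\omega|^{3/4}$, because $y^{1/4}\ln(2\pi/y)$ is comparable to an increasing function on $(0,\pi]$.

In all cases, $\int S\asymp1$ and $S\le A(1+|\omega|)^{-1-\kappa}$. Equation (5) follows. For the lower bound when $d<1$, restrict the numerator to $[\xi/n,2\xi/n]$ if $n\le\xi$, and to $[0,1]$ otherwise.

### A.2 Exponents $s\le3/2$

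For $d<1/2$, each $u_j$ is at most its value at $\epsilon=0$. These values are square summable by Parseval's identity, since $|1-\tilde\rho(z)|\ge a|1-z|^d$ in the disc. As $\sigma\le1$, the claim follows.

For $d=1/2$, use
$$\sum_ju_j^2e^{-2j\mu}=\frac1{2\pi}\int_{-\pi}^\pi\frac{d\varphi}{|1-\theta\tilde\rho(e^{-\mu-i\varphi})|^2}$$
with $\mu=0$ and $\mu=1/J$. In both cases the integrand is at most $A/(|\varphi|+1/\xi)$. It equals $[1+o(1)]/(b^2|\varphi|)$ uniformly for $\xi^{-1}\ln^5\xi\le|\varphi|\le1/\ln\xi$, and the other frequencies contribute $O(\ln\ln\xi)$.

Both sums are therefore asymptotic to $\ln\xi/(\pi b^2)$. Their difference is $o(\sigma^{-2})$ and is at least $(1-e^{-2})\sum_{j\ge J}u_j^2$. This proves Lemma 1. ∎

## Appendix B: Coding the unobserved past

We use a mixture over finite nets, a standard device [10]. For bounded $k$ the uniform distribution suffices, so assume $\rho(j)=cj^{-s}$ for all $j\ge k$.

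The formula for $\lambda_t$ on $k\le t\le2k$ then extends to an analytic function on the disc $|z-3k/2|\le k$. Its modulus there is at most $2^s\lambda_k$, since $|z+1+i|\ge(k+1+i)/2$.

Suppose $k\lambda_k\le2^j$ for an integer $j\ge1$. The Taylor coefficients in $y=(z-3k/2)/k$ are at most $2^{s+j}/k$ in modulus, and the range $k\le t\le2k$ corresponds to $|y|\le1/2$. Truncate the series at degree $\lceil j+s+1\rceil$, and round each coefficient to the nearest multiple of $1/(2k)$. This approximates $\lambda_t$ within $1/k$ by a polynomial from a fixed list of at most $e^{Aj^2}$ candidates.

For each candidate, substitute it for $\lambda_t$ in Eq. (8), and clip the result to a number $\pi_t\in[0,1]$. Assign probability $(\pi_t+1/k)/(1+2/k)$ to the event $x_{t+1}\ne x_1$. For the approximating polynomial, the true probability of either outcome is at most $1+2/k$ times the assigned one. Over $k$ steps the ratio is at most $e^2$.

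Let $Q$ mix these sequential laws uniformly within the $j$th list, giving that list weight $2^{-j}$. Then $\ln(p/Q)\le Aj^2$. Taking the least admissible $j$ proves Lemma 2. ∎

## Appendix C: Probability of a nonconstant window

Here $1/2<d<1$, $\kappa=2d-1$, and $\beta=\kappa/d$. Fix $2\le k\le1/\epsilon$, and let $L_*$ be a power of two in $[k^{1/d},2k^{1/d}]$. Then $L_*\ge k$ and $(L_*/\xi)^\kappa\asymp(\epsilon k)^\beta$.

### C.1 Lower bound

With probability at least $a$, some unmarked $t\in\{2,\dots,k\}$ has $K_t\ge2L_*$. The first such site copies a state at or before $-L_*$. This event and the location copied are independent of $\mathcal F_1$. By Lemma 1(a), the copied state differs from $x_1$ with probability at least $a(\epsilon k)^\beta$.

### C.2 Two lines

Take two sites at distance $g$ in an interval of $L$ sites. Let $\tau$ be the number of sites on the first line that are not on the second. They form an initial segment of the first line, and the law of $\tau$ does not involve the marks.

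Introduce marks at the auxiliary rate $1/m$, where $m=\lceil2L^d\rceil$. The corresponding memory time is comparable to $L$. If any of these $\tau$ sites is marked, the two roots differ. Equation (5) therefore gives
$$\frac am\langle\min(\tau,m)\rangle\le\left\langle1-(1-1/m)^\tau\right\rangle\le A(g/L)^\kappa .$$

To count these sites, we may sample the two lines independently and stop the first when it hits the second. The event $\tau\ge m$ depends only on the second line and the first $m$ sites of the first. After those sites, the first line makes on average at most $AL^d\le Am$ further visits to the interval. Hence the mean number of sites in the interval lying on the first line but not the second is at most
$$\langle\min(\tau,m)\rangle+Am\Pr(\tau\ge m)\le AL^d(g/L)^\kappa.\tag{C1}$$

### C.3 Number of ancestors

Let $\mathcal A$ be the union of the lines of $1,\dots,k$, ignoring marks. Let $\mathcal A_L=\mathcal A\cap(-L,k]$, and let $\partial_L$ be the set of parents of $\mathcal A_L$ that lie at or before $-L$. Put
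$$n_L=L^{-d}\langle|\mathcal A_L|\rangle.$$

Lines can merge but never split, so $|\partial_L|$ is nonincreasing in $L$. Also, the event $t\in\mathcal A$ is independent of $K_t$. Summing over the cuts $1,\dots,L$ gives
$$L\langle|\partial_L|\rangle\le\langle|\mathcal A_L|\rangle\sum_{j=1}^L\Pr(K\ge j),\qquad\text{so}\qquad\langle|\partial_L|\rangle\le An_L.\tag{C2}$$

Given $\partial_L$, the lags at or before $-L$ still have their original independent laws. Suppose $r\ge1$ points of $\partial_L$ lie in $(-2L,-L]$, and list them in order. The first line visits this interval at most $AL^d$ times on average. For each other line, apply Eq. (C1) relative to its predecessor in the list.

The gaps sum to at most $L$. By concavity, the union of these lines therefore has on average at most $AL^dr^{1-\kappa}$ sites in the interval. Jensen's inequality and Eq. (C2) yield
$$n_{2L}\le2^{-d}\left(n_L+An_L^{1-\kappa}\right),\qquad\text{hence}\qquad n_{2L}^\kappa\le2^{-d\kappa}\left(n_L^\kappa+A\right).$$
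Starting from $n_1\le k+1$, iteration gives $n_L^\kappa\le[(k+1)L^{-d}]^\kappa+A$ for powers of two. In particular, $n_{L_*}\le A$.

### C.4 Upper bound

Take $L=L_*$. The window is constant if $\mathcal A_L$ contains no mark and every state in $\partial_L$ equals $x_{-L}$. A mark occurs with probability at most $\epsilon\langle|\mathcal A_L|\rangle\le A\epsilon k$.

The set $\partial_L$ is independent of $\mathcal F_{-L}$, so Eq. (5) applies to each of its points. Those within distance $L$ of $-L$ contribute at most $A\langle|\partial_L|\rangle(L/\xi)^\kappa\le A(L/\xi)^\kappa$. Every other point is reached by a lag $j\ge L$ and lies within distance $j$ of $-L$. These points contribute at most
$$A\langle|\mathcal A_L|\rangle\sum_{j\ge L}\rho(j)(j/\xi)^\kappa\le A(L/\xi)^\kappa,$$
where the sum converges because $\kappa<d$.

Altogether, $P_k\le A\epsilon k+A(\epsilon k)^\beta\le A(\epsilon k)^\beta$. This proves Lemma 3. ∎
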